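# Coverage of fiducial intervals for the two-sample Cox model with any number of events

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binomial proportion, the fiducial argument produces a random interval whose outer quantiles are the Clopper–Pearson limits. Cui, Hannig and Edlefsen recently constructed a fiducial random set for the Cox model and applied it to data with too few events for maximum likelihood, a setting that their large sample theory does not reach. We ask whether the Clopper–Pearson guarantee carries over. For a treatment indicator, we prove that it does once the number of subjects is large. Under positivity conditions, each one-sided error is strictly below its nominal level, uniformly over baseline hazards and arm-specific censoring patterns, however few or many events are expected. When events are common we find the second-order error, and show that no other fixed mixture of the two endpoints is valid for all designs. The guarantee is special to binary covariates: with three covariate values, the error can be arbitrarily close to one.

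**keywords:** Clopper–Pearson interval, Cox model, Edgeworth expansion, Fiducial inference, Probability matching, Rare events

## 1 Introduction

The fiducial distribution of Fisher (1930) was designed to give probability statements about a parameter that are also correct in repeated sampling. In generalized fiducial inference (Hannig, 2009; Hannig et al., 2016), this property is usually verified to first order, through a Bernstein–von Mises theorem. With discrete data, inverting the data generating algorithm yields a random set instead of a point (Dempster, 1966). In the binomial model the set is an interval, and its two ends give the conservative limits of Clopper and Pearson (1934).

Cui, Hannig and Edlefsen (2024), henceforth CHE, brought this approach to the proportional hazards model of Cox (1972). They sample an extreme point of a random set and prove asymptotic normality for a fixed baseline hazard, so that the number of events is proportional to the sample size. Their main practical argument concerns a different situation, in which the maximum partial likelihood estimator does not exist. Their HIV application has 180 participants and three events.

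Related work on fiducial inference includes higher-order expansions for continuous data (Pal Majumder and Hannig, 2016) and exact constructions from a sufficient statistic (Veronese and Melilli, 2015). For discrete models, Thomas and Hannig (2026) give recent first-order theory, and Martin and Patel (2026) obtain finite-sample calibration from a different, possibilistic construction. For the Cox model, Gu (1992) and Pierce and Bellio (2015) develop refined approximations, but not coverage inequalities. The test martingale of ter Schure et al. (2024) is valid at every sample size, at a first-order cost in interval length. To our knowledge, no coverage inequality is known for the Cox fiducial distribution.

In this paper, we keep both ends of the CHE set and ask whether their outer quantiles are conservative. There are two obstacles. The fiducial distribution is not a function of the partial likelihood alone. Moreover, each failure changes the later risk sets, which makes the score and the information dependent. Both effects are of the same order as the width of the set.

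We give a positive answer for two arms and a negative answer in general. First, we prove exact validity when the risk ratios are fixed, and deduce a nonasymptotic bound for rare events. Next, we prove that for all sufficiently large $n$ the coverage is at least nominal, with no remainder term and no lower bound on the event rate. The reason is that no subject carries more than one unit of information, while the ends of the fiducial set are one unit apart on the scale of the log-rank score. Finally, we show that an arbitrarily small perturbation of a binary covariate can destroy coverage, whichever point is selected from the set.

Section 2 describes the model and the interval. Section 3 contains the coverage theorems, and Section 4 the counterexample. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The two-sample Cox model revisited

Subject $i=1,\ldots,n$ belongs to arm $X_i\in\{0,1\}$ and has a potential censoring time $c_i\le\tau$. As in the data generating algorithm of CHE, these are treated as fixed. The failure times $T_i$ are independent with cumulative hazards $\Lambda_0(t)\exp(\beta^\circ X_i)$, where $\Lambda_0$ is continuous.

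The procedure depends only on the order of failures and censorings, so we measure time by $\Lambda_0$. Thus $T_i$ is exponential with rate $\lambda_i=\exp(\beta^\circ X_i)$, and $\tau$ is the cumulative baseline hazard over the study. Rare events correspond to small $\tau$.

Let $t_1<\cdots<t_m$ be the observed failure times, $x_k$ the arm of the $k$-th failure, and $R_x(t)$ the number at risk in arm $x$.

### 2.2 The fiducial set as a random interval

The fiducial set of CHE is
$$
Q=\left\{\beta:\ U_k\le \frac{e^{\beta x_k}}{R_1(t_k)e^\beta+R_0(t_k)},\ k=1,\ldots,m\right\},\tag{1}
$$
where the $U_k$ are independent uniform variables conditioned on $Q\neq\emptyset$. We write $P^*$ for this conditional law.

Define the offsets $a_k=\log\{R_1(t_k)/R_0(t_k)\}$ and let $p_k(\beta)=e^{\beta+a_k}/(1+e^{\beta+a_k})$. A failure that occurs when one arm is empty does not constrain $\beta$ and can be omitted. Nonemptiness of $Q$ requires $R_{x_k}(t_k)U_k\le1$, and given this, these products are again independent uniform variables. Hence, if $\xi_k$ are independent with distribution functions $p_k(\cdot)$, then $Q$ has the law of $[A,B]$ given $A\le B$, where
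$$
A=\max_{k:x_k=1}\xi_k,\qquad B=\min_{k:x_k=0}\xi_k.\tag{2}
$$
An empty maximum is $-\infty$ and an empty minimum is $+\infty$.

Put $F=\prod_{x_k=1}p_k$ and $G=\prod_{x_k=0}(1-p_k)$, so that $L=FG$ is proportional to the partial likelihood. When finite, $A$ and $B$ have fiducial densities proportional to
$$
F'G=LJ_A,\quad J_A=\sum_{x_k=1}(1-p_k),\qquad\text{and}\qquad -FG'=LJ_B,\quad J_B=\sum_{x_k=0}p_k.\tag{3}
$$
The density displayed in the appendix of CHE has additional weights on the summands. These do not arise from (1), and we do not use that formula.

Let $\Pi^-(\beta)=P^*(A\le\beta)$ and $\Pi^+(\beta)=P^*(B\ge\beta)$. For $\alpha\in(0,1)$, the *outer fiducial interval* and its one-sided errors are
$$
\mathcal C_\alpha=\{\beta:\Pi^-(\beta)>\alpha,\ \Pi^+(\beta)>\alpha\},\qquad e^\pm=P\{\Pi^\pm(\beta^\circ)\le\alpha\}.
$$
The interval runs from the $\alpha$ quantile of $A$ to the $1-\alpha$ quantile of $B$. It is defined for every dataset and can be computed from (3) by quadrature.

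**Remark 1.** We have $-1\le(\log J_A)'\le0\le(\log J_B)'\le1$. So each limit of $\mathcal C_\alpha$ lies outside the corresponding flat-prior credible limit, but by no more than the effect of changing the log-rank score by one.

## 3 Theory

Fix $\epsilon\in(0,1/2)$. We use the following conditions.

[1] Both arms are nonempty, and in each arm a fraction at least $\epsilon$ of the subjects have $c_i=\tau$.

[2] $P(T_i>\tau)\ge\epsilon$ for all $i$.

[3] Each arm has at least $\epsilon n$ subjects, and $\epsilon\le e^{\beta^\circ}\le1/\epsilon$.

Conditions [1] and [2] are the usual requirement that some subjects remain at risk at the end of the study, imposed on each arm. The censoring patterns of the two arms may be unrelated. There is no lower bound on $\tau$ or on the information.

### 3.1 Nonasymptotic bounds

We first suppose that the offsets do not react to earlier failures. Unless they are all equal, (3) depends on more than the sufficient statistic $\sum_kx_k$, so the classical argument for exact limits does not apply.

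**Theorem 3.1 (Fixed offsets).** Let $m$ and $a_1,\ldots,a_m\in\mathbb R$ be fixed, and let $x_k$ be independent Bernoulli variables with means $p_k(\beta^\circ)$. Then $e^\pm\le\alpha$ for every $\beta^\circ$ and $\alpha$.

The Cox model is close to this situation when each individual is unlikely to fail.

**Theorem 3.2 (Rare events).** Assume Condition [1] and let $\eta=\max_i\lambda_i\tau$. There is a constant $C$, depending only on $\epsilon$, such that
$$
e^\pm\le\alpha P(m\ge1)+C\eta^{2/3}
$$
for all arm sizes, all $\beta^\circ$ and all $\alpha$.

### 3.2 A uniform coverage theorem

Our main result removes both the remainder and the restriction to rare events.

**Theorem 3.3 (Coverage property).** There are $n_0$ and $0<\delta<D<\infty$, depending only on $\alpha$ and $\epsilon$, such that every design with $n\ge n_0$ satisfying Conditions [1]–[3] has
$$
\alpha-\frac{D}{\sqrt{1+Em}}\ \le\ e^\pm\ \le\ \alpha-\frac{\delta}{\sqrt{1+Em}}.
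$$
In particular, $P(\beta^\circ\in\mathcal C_\alpha)>1-2\alpha$.

The threshold concerns the number of subjects. The expected number of events $Em$ may be less than one, proportional to $n$, or anything in between.

**Remark 2.** Suppose that the subjects are i.i.d., that the censoring time $C_i$ is independent of $T_i$ given $X_i$, and that $P(X_i=x,C_i=\tau)\ge2\epsilon$ for $x=0,1$. The requirements on $(X_i,c_i)$ then fail with exponentially small probability, which the margin $\delta/\sqrt{1+n}$ absorbs. So $e^\pm<\alpha$ also holds under random, arm-dependent censoring, after increasing $n_0$.

**Remark 3.** An infinite endpoint must be kept. If all failures are in arm 0, replacing an unbounded direction by its opposite, as CHE allow, returns $B$ in every draw. The resulting lower limit exceeds $\beta^\circ$ whenever $\sum_kp_k(\beta^\circ)<\alpha$. With equal arms and $c_i=\tau=\mu/n$, this happens with probability near one if $\mu$ is large and $\mu e^{\beta^\circ}$ is small.

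### 3.3 The second-order error

We now ask whether the outer ends are needed. For $\omega\in[0,1]$, let
$$
\Pi_\omega^-=(1-\omega)P^*(A\le\beta^\circ)+\omega P^*(B\le\beta^\circ),\qquad
\Pi_\omega^+=(1-\omega)P^*(B\ge\beta^\circ)+\omega P^*(A\ge\beta^\circ),
$$
and $e^\pm_\omega=P(\Pi^\pm_\omega\le\alpha)$. The outer interval has $\omega=0$. The selection rule of CHE has $\omega=1/2$ when both ends are finite.

Let $v(p)=p(1-p)$, and let $\sigma^2=E\sum_kv\{p_k(\beta^\circ)\}$ be the expected information. With $y_i(t)=P(T_i\wedge c_i\ge t)$, put
$$
\ell=\sum_i\lambda_iy_i,\qquad \bar p=\frac1\ell\sum_iX_i\lambda_iy_i,\qquad
w_i(t)=\int_{t\wedge c_i}^{c_i}\{X_i-\bar p(s)\}^2\lambda_ie^{-\lambda_i(s-t)}\,ds.
$$
Thus $w_i(t)$ is the information still expected from subject $i$ if it is at risk at time $t$. Define
$$
\kappa=\frac{\sum_i\int_0^\tau(\bar p-X_i)\,w_i\,\lambda_iy_i\,dt}{\int_0^\tau v(\bar p)\,\ell\,dt}.
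$$
Within either arm, the weights $|\bar p-X_i|\lambda_iy_i$ sum to $v(\bar p)\ell$. Hence $\kappa$ is an average of the $w_i$ over arm 0 minus an average over arm 1. Since $0\le w_i\le P(T_i\le\tau)$,
$$
|\kappa|\le\max_iP(T_i\le\tau)<1\tag{4}
$$
for every censoring pattern. Let $z=\Phi^{-1}(1-\alpha)$, and let $\phi$ be the standard normal density.

**Theorem 3.4 (Second-order error).** Along any sequence of designs satisfying Conditions [1]–[3], with $n\to\infty$ and $\tau$ bounded away from zero,
$$
e^-_\omega=\alpha-\frac{\phi(z)}{\sigma}\left(\frac{1+\kappa}2-\omega\right)+o(\sigma^{-1}),\qquad
e^+_\omega=\alpha-\frac{\phi(z)}{\sigma}\left(\frac{1-\kappa}2-\omega\right)+o(\sigma^{-1}).
$$

By (4), $(1+\kappa)/2$ is always a probability. Selecting $B$ with this probability, and $A$ otherwise, gives quantiles that are probability matching in the sense of Welch and Peers (1963). Equal weights undercover on one side whenever $\kappa$ has a nonzero limit.

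The bound (4) is sharp. Take $\beta^\circ=0$, all $c_i=\tau$, and a fraction $f$ of the subjects in arm 1. Then $\bar p\equiv f$ and
$$
\kappa=(2f-1)\left(1-\frac{\tau}{e^\tau-1}\right),
$$
which ranges over $(-1,1)$. Theorem 3.4 therefore gives the following.

**Corollary 3.1.** For every $\omega>0$ there are $\epsilon>0$ and designs satisfying Conditions [1]–[3] for which $e_\omega^->\alpha$ for all large $n$. The same holds for $e^+_\omega$.

## 4 Other covariates

For a general scalar covariate, $Q$ is defined by $U_k\le q_k(\beta)=e^{\beta x_k}/\sum_{j\in\mathcal R_k}e^{\beta X_j}$, where $\mathcal R_k$ is the risk set and $x_k$ is the covariate of the failing subject. It is still an interval. However, Theorems 3.2 and 3.3 do not extend, even to covariates that are nearly binary.

**Theorem 4.1.** For all $\alpha,\rho\in(0,1)$, there are $\mu>0$, $\zeta\in(0,\rho)$ and a distribution $\nu$ on $\{-\zeta,\zeta,1\}$ with the following property. If $\beta^\circ=0$, $c_i=\tau=\mu/n$, and the empirical distribution of the covariates converges to $\nu$, then
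$$
\liminf_{n\to\infty}P\{P^*(\sup Q\ge\beta^\circ)\le\alpha\}\ge1-\rho.
$$

The statement concerns the whole set, so no selection rule repairs it. Rounding $\pm\zeta$ to $0$ brings the limiting error below $\alpha$, by Theorem 3.2. The small values add almost no information, which is quadratic in $\zeta$. They nevertheless dominate the factor that multiplies the likelihood, which is linear in $\zeta$.

## 5 Discussion

For two arms, the width of the Cox fiducial set has a frequentist meaning. It absorbs discreteness when events are rare, and the dependence between score and information when they are common. This supports reporting the outer interval in large trials with few events.

Our proof of Theorem 3.3 uses compactness. It gives no numerical value for $n_0$, and $n_0$ depends on $\alpha$. We do not know whether $e^\pm\le\alpha$ holds for every $n$, or without Conditions [1]–[3]. Adjustment for additional covariates is also open, and Theorem 4.1 suggests that it will require restrictions on the design.

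## Appendix

Exchanging the arms replaces $(\beta,A,B,\kappa)$ by $(-\beta,-B,-A,-\kappa)$ and preserves the conditions. In Appendices A and B it therefore suffices to treat the lower limit.

## A Proofs of the nonasymptotic bounds

**Proof of Theorem 3.1.** Take the unconditioned variables $\xi_k$ of (2), and realize the data as $x_k=I\{\xi_k\le\beta^\circ\}$. For $y\in\{0,1\}^m$ with $s$ ones, let $\mathcal E_y$ be the event that the $s$ smallest $\xi_k$ are those with $y_k=1$. For each $s$, these events partition the sample space. The fiducial law of $(A,B)$ for data $y$ is the law of the order statistics $(\xi_{(s)},\xi_{(s+1)})$ given $\mathcal E_y$.

For $0<s<m$, every $y$ with $s$ ones has likelihood proportional to the integrable function $e^{s\beta}/\prod_k(1+e^{\beta+a_k})$. Let $\Psi_s$ be its normalized mass on $(-\infty,\beta^\circ]$. In (3), $J_A$ is decreasing and $J_B$ is increasing. Hence any $y,y'$ with $s$ ones satisfy
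$$
P(\xi_{(s+1)}\le\beta^\circ\mid\mathcal E_{y'})\le\Psi_s\le P(\xi_{(s)}\le\beta^\circ\mid\mathcal E_y).\tag{5}
$$

Call $y$ rejected if its value of $\Pi^-(\beta^\circ)$ is at most $\alpha$. If no vector is rejected, there is nothing to prove. Otherwise, let $s\ge1$ be the least number of ones in a rejected vector. Condition on $\mathcal E_{y'}$, where $y'$ has $s$ ones.

If $y'$ is rejected, then rejection of the data requires $\xi_{(s)}\le\beta^\circ$, which has conditional probability at most $\alpha$. If $y'$ is not rejected, then $s<m$, and rejection of the data requires $\xi_{(s+1)}\le\beta^\circ$. By (5) with a rejected $y$, this also has conditional probability at most $\alpha$. Averaging over $y'$ completes the proof. ∎

**Lemma A.1.** $\Pi^-(\beta)$ is nondecreasing in each offset $a_k$.

**Proof.** We may assume that some $x_k=1$. With $B$ unconditioned,
$$
\frac{\Pi^-(\beta)}{1-\Pi^-(\beta)}=\frac{\int_{-\infty}^\beta G\,dF}{\int_\beta^\infty G\,dF}=\frac{E\,F(B\wedge\beta)}{E\{F(B)-F(\beta)\}_+}.
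$$
Lowering $a_k$ multiplies either $G$ or $F$ by a positive increasing function $h$. Use the first ratio in the former case and the second in the latter. In both cases the numerator is multiplied by at most $h(\beta)$, and the denominator by at least $h(\beta)$. ∎

**Proof of Theorem 3.2.** We may assume $\eta\le2^{-6}$. Let $n_x$ be the size of arm $x$ and $r_x=ER_x$, so that $\epsilon n_x/2\le r_x\le n_x$ on $[0,\tau]$.

Order the subjects of arm $x$ by decreasing $c_i$, and write $\lambda$ for their rate. The sums $\sum_{i\le j}(e^{\lambda t}I\{T_i>t\}-1)$ are martingales in both $j$ and $t$, and $e^{\lambda t}\{R_x(t)-r_x(t)\}$ is a left limit of one of them. Applying Doob's inequality twice gives
$$
E\sup_{t\le\tau}|R_x(t)-r_x(t)|^2\le16n_x(e^\eta-1).
$$
Put $\delta_x=\eta^{1/6}n_x^{-1/2}\le1/2$. Outside an event of probability $C\eta^{2/3}$, we have $|R_x/r_x-1|\le\delta_x$ on $[0,\tau]$ for both arms.

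Let $\tilde r_1=(1-\delta_1)r_1$ and $\tilde r_0=(1+\delta_0)r_0$. Let $\tilde\Pi$ be the value of $\Pi^-(\beta^\circ)$ computed with offsets $\log\{\tilde r_1(t_k)/\tilde r_0(t_k)\}$. By Lemma A.1, $\tilde\Pi\le\Pi^-(\beta^\circ)$ outside the exceptional event.

The statistic $\tilde\Pi$ depends only on the two arm-level failure processes. Let $\tilde P$ make these independent Poisson processes with intensities $e^{\beta^\circ x}\tilde r_x$. Under $\tilde P$, given the pooled failure times, the marks satisfy Theorem 3.1 with the modified offsets. Since $\tilde\Pi=1$ when $m=0$,
$$
\tilde P(\tilde\Pi\le\alpha)\le\alpha\tilde P(m\ge1).
$$

Under the true law, the intensities are $e^{\beta^\circ x}R_x$. We apply the innovation theorem and the likelihood formula for counting processes (Andersen et al., 1993, Chapter II), followed by Jensen's inequality. They bound the Kullback–Leibler divergence of the law of the two processes from $\tilde P$ by
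$$
\sum_xe^{\beta^\circ x}\int_0^\tau E\Big(R_x\log\frac{R_x}{\tilde r_x}-R_x+\tilde r_x\Big)dt
\le\sum_xe^{\beta^\circ x}\int_0^\tau\frac{E(R_x-\tilde r_x)^2}{\tilde r_x}\,dt\le C\eta^{4/3}.
$$
By Pinsker's inequality, the total variation distance is at most $C\eta^{2/3}$. The result follows. ∎

## B Proofs of Theorems 3.3 and 3.4

We need an expansion that is uniform in the event rate and tolerates lattice behavior. Low frequencies are handled by a martingale identity, in the spirit of Mykland (1993). High frequencies are handled by setting aside blocks of subjects, as in van Zwet (1984) and Bickel et al. (1986).

### B.1 Preliminaries

Consider a sequence of designs satisfying Conditions [1]–[3] with $\mu=n\tau\to\infty$. Put
$$
\gamma=\frac{\int_0^\tau v(\bar p)(1-2\bar p)\ell\,dt}{\int_0^\tau v(\bar p)\ell\,dt}.
$$
Passing to a subsequence, we assume that $\tau$, $\gamma$ and $\kappa$ converge. Unsubscripted $c$ and $C$ denote positive constants independent of $n$. The conditions give $\tau\le C$, $\ell\asymp n$, $c\le\bar p\le1-c$ and $Em\asymp\mu$. Also, $\min_xR_x(\tau)\ge cn$ outside an event of probability $Ce^{-cn}$.

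Let $Y_i$ and $N_i$ be the at-risk and counting processes, and let $M_i=N_i-\int\lambda_iY_i\,dt$. Let $\hat p=\sum_iX_i\lambda_iY_i/\sum_i\lambda_iY_i$, with $0/0=0$, and write $\hat p_k=\hat p(t_k)=p_k(\beta^\circ)$. Define
$$
S=\sum_k(x_k-\hat p_k),\quad V=\sum_kv(\hat p_k),\quad \tilde V=\frac{V-\sigma^2}{\sigma},\quad W=S-\frac z2\tilde V.
$$
Since $S=\sum_i\int(X_i-\hat p)\,dM_i$, we have $ES=0$ and $ES^2=EV=\sigma^2$.

Set $\ell_1=\bar p\ell$ and $\ell_0=(1-\bar p)\ell$. For each Lipschitz function $g$ on $[0,1]$,
$$
\Big\|\sum_{k:x_k=x}g(\hat p_k)-\int_0^\tau g(\bar p)\ell_x\,dt\Big\|_4\le C\sqrt\mu.\tag{6}
$$
Indeed, by Burkholder's inequality the martingale part has fourth moment at most $CEm^2\le C\mu^2$. Moreover, $|\hat p-\bar p|\le Cn^{-1}\sum_x|R_x-ER_x|$ and $\|R_x-ER_x\|_4\le C\sqrt n$. So the compensator differs from the integral by at most $C\tau\sqrt n\le C\sqrt\mu$ in $L^4$.

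It follows that $\sigma^2\sim\int v(\bar p)\ell\,dt\asymp\mu$ and that $\tilde V$ is bounded in $L^4$. Finally, for complex $|u|\le1/2$,
$$
K(u):=\sum_k\{\log(1-\hat p_k+\hat p_ke^u)-\hat p_ku\}=\frac{Vu^2}2+\frac{K_3u^3}6+O(m|u|^4),\tag{7}
$$
where $K_3=\sum_kv(\hat p_k)(1-2\hat p_k)$.

### B.2 The rejection boundary

**Lemma B.1.** Let $b=z\sigma+\tfrac12-\omega+\gamma(z^2-1)/6$. There are constants $\zeta_n\to0$ such that, outside an event of probability $o(\sigma^{-1})$,
$$
W\ge b+\zeta_n\ \Longrightarrow\ \Pi^-_\omega\le\alpha\ \Longrightarrow\ W\ge b-\zeta_n.
$$

**Proof.** Apply (6) to $g(p)=1,\ p,\ 1-p,\ v(p)$ and $v(p)(1-2p)$. Outside an event of probability $O(\sigma^{-4/3})$, all these deviations are at most $\sigma^{4/3}$ and neither arm becomes empty. We work on the remaining event, where all error terms below are uniform. There $m\le C\sigma^2$, $K_3/V=\gamma+o(1)$, and $S-z\sqrt V=W-z\sigma+o(1)$. Moreover,
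$$
(\log J_A)'(\beta^\circ)=\frac{\gamma-1}2+o(1),\qquad(\log J_B)'(\beta^\circ)=\frac{\gamma+1}2+o(1).
$$
Write $j$ for the relevant value $(\gamma\mp1)/2$. For either $J$, we have $|(\log J)'|\le1$ and $|(\log J)''|\le2$ everywhere.

In terms of $u=\beta-\beta^\circ$, each density in (3) is proportional to $e^{Su-K(u)}J(\beta^\circ+u)$. Regard $S$ as a free parameter, with $K$ and $J$ fixed. The normalized mass on $u\le0$ is decreasing in $S$. It therefore suffices to expand this mass at $S=z\sqrt V+d$ for bounded $d$.

Put $y=u\sqrt V$. For $|y|\le\sigma^{1/5}$, (7) shows that the density is proportional to
$$
\phi(y-z)\left[1+\frac{(d+j)y-\gamma y^3/6}{\sigma}+o(\sigma^{-1})(1+y^6)\right].
$$
Beyond this range, convexity gives $K(u)\ge\sigma^{1/5}|y|/3$, so the tails contribute $o(\sigma^{-1})$.

Under $N(z,1)$, the covariances of $I\{y\le0\}$ with $y$ and $y^3$ are $-\phi(z)$ and $-(z^2+2)\phi(z)$. The mass on $y\le0$ is therefore
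$$
\alpha-\sigma^{-1}\phi(z)\{d+j-\gamma(z^2+2)/6\}+o(\sigma^{-1}).
$$
Mixing the two endpoints replaces $j$ by $(\gamma-1)/2+\omega$. The expression in braces then vanishes at $d=b-z\sigma$. ∎

### B.3 The influence of one and two subjects

For a function $U$ of $T_1,\ldots,T_n$, let $U^I$ be its value after the $T_i$ with $i\in I$ are replaced by independent copies $T_i'$. Put $\mathsf D_IU=U-U^I$. The *nonlinear part* of $U$ is $U-EU-\sum_i\{E(U\mid T_i)-EU\}$.

**Lemma B.2.** (a) The nonlinear part $\Gamma$ of any of $S$, $V$, $W$ satisfies, for disjoint $I_1$ and $I_2$,
$$
E\Gamma^2\le C,\qquad E(\mathsf D_{I_1}\Gamma)^2\le\frac{C|I_1|}n,\qquad E(\mathsf D_{I_1}\mathsf D_{I_2}\Gamma)^2\le\frac{C|I_1||I_2|}{n^2}.
$$

(b) Up to additive constants and errors bounded by $Cn^{-1/2}N_i(\tau)$,
$$
E(S\mid T_i)=\int(X_i-\bar p)\,dM_i,\qquad E(V\mid T_i)=\int\{v(\bar p)-w_i\}\,dM_i.
$$

**Proof.** (a) Both $S$ and $V$ have the form $U=\sum_lN_l(\tau)g\{X_l,R_0(T_l),R_1(T_l)\}$, with $g$ bounded. When $R_0,R_1\ge cn$, the first and second differences of $g$ in $(R_0,R_1)$ are $O(n^{-1})$ and $O(n^{-2})$. In $\mathsf D_i\mathsf D_jU$, the terms $l=i,j$ thus contribute $O(n^{-1})$, and each other term contributes $O(n^{-2})$. Small risk sets have exponentially small probability, so $E(\mathsf D_i\mathsf D_jU)^2\le Cn^{-2}$ for $i\ne j$.

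In terms of the orthogonal Hoeffding components $U_{\mathcal I}$, this says that $\sum_{\mathcal I\ni i,j}EU_{\mathcal I}^2\le Cn^{-2}$. Summing over the relevant pairs gives the three bounds. They hold for $W$ by linearity.

(b) Let $\hat p^{+}$ and $\hat p^{-}$ be the values of $\hat p$ with and without subject $i$ in the risk set. The other subjects fail with total intensity $\hat\ell^-=\sum_{l\ne i}\lambda_lY_l$, and
$$
\hat\ell^-(\hat p^+-\hat p^-)=\lambda_i(X_i-\hat p^+).
$$
Changing $T_i$ from a value above $c_i$ to $t\le c_i$ adds a failure at $t$. It also replaces $\hat p^+$ by $\hat p^-$ at the other failures in $(t,c_i]$. Take compensators and use $E|\hat p^\pm-\bar p|\le Cn^{-1/2}$. Up to $O(n^{-1/2})$, the expected change in $S$ is
$$
h_i(t)=X_i-\bar p(t)+\lambda_i\int_t^{c_i}(X_i-\bar p)\,ds,\tag{8}
$$
and the expected change in $V$ is
$$
v\{\bar p(t)\}-\lambda_i\int_t^{c_i}(X_i-\bar p)(1-2\bar p)\,ds.
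$$
For deterministic $g$, the corresponding change in $\int g\,dM_i$ is $g(t)+\lambda_i\int_t^{c_i}g\,ds$. This proves the first formula. The second follows from the identities
$$
(X_i-\bar p)(1-2\bar p)=(X_i-\bar p)^2-v(\bar p),\qquad
w_i(t)+\lambda_i\int_t^{c_i}w_i\,ds=\lambda_i\int_t^{c_i}(X_i-\bar p)^2\,ds.\quad∎
$$

By Lemma B.2, $S$ and $V-\sigma^2$ differ by $O(1)$ in $L^2$ from the sums of the bounded, independent integrals in (b). Since $\sum_i(X_i-\bar p)\lambda_iy_i=0$, the covariance of these two sums is $\kappa\int v(\bar p)\ell\,dt$. The bivariate central limit theorem, applied along subsequences, and uniform integrability give, for fixed $s$,
$$
Ee^{\mathrm isS/\sigma}=e^{-s^2/2}+o(1),\qquad E(\tilde Ve^{\mathrm isS/\sigma})=\mathrm is\kappa e^{-s^2/2}+o(1).\tag{9}
$$

### B.4 The characteristic function

Let $\chi(s)=Ee^{\mathrm isW/\sigma}$. If $\tau\to0$, set $\Omega=3\pi$. If $\tau$ has a positive limit, let $\Omega$ be any fixed positive number. Constants may now depend on $\Omega$ and on that limit.

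**Lemma B.3.** (a) For each fixed $s$,
$$
\chi(s)=e^{-s^2/2}\left[1-\frac{z\kappa(\mathrm is)^2}{2\sigma}+\frac{(\gamma+3\kappa)(\mathrm is)^3}{6\sigma}\right]+o(\sigma^{-1}).
$$

(b) For large $n$ and $0<|s|\le\Omega\sigma$, we have $\sigma|\chi(s)-e^{-s^2/2}|\le C\min(|s|,|s|^{-1/2})$.

**Proof.** (a) For complex $|u|\le1/2$, the process
$$
\sum_i\int\left\{\frac{e^{uX_i}}{1-\hat p+\hat pe^u}-1\right\}dN_i
$$
has zero compensator and at most $n$ bounded jumps. Its product integral is $e^{uS-K(u)}$, which therefore has mean one. Taking $u=\mathrm is/\sigma$ and using (7),
$$
e^{-s^2/2}=Ee^{\mathrm isS/\sigma+\Theta},\qquad
\Theta=\frac{s^2\tilde V}{2\sigma}-\frac{(\mathrm is)^3K_3}{6\sigma^3}+O(m\sigma^{-4}).
$$
Here $\|\Theta\|_4=O(\sigma^{-1})$ and $|\Theta|\le C(1+m/\mu)$. Because $m$ is a sum of independent indicators, $m/\mu$ has bounded exponential moments. Hence $E|e^\Theta-1-\Theta|=O(\sigma^{-2})$. By (6) and (9),
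$$
Ee^{\mathrm isS/\sigma}=e^{-s^2/2}\{1+(\gamma+3\kappa)(\mathrm is)^3/(6\sigma)\}+o(\sigma^{-1}).
$$
Expanding the remaining factor $e^{-\mathrm isz\tilde V/(2\sigma)}$ and using (9) again proves (a).

(b) Write $W=\sum_iW_i+\Gamma$ with $W_i=E(W\mid T_i)$, and let $u=s/\sigma$. For subjects with $c_i=\tau$, the function (8) depends only on the arm. Call it $h^{(x)}$. We claim that, for $|u|\le\Omega$ and large $n$,
$$
\int_0^\tau\{2-\cos(uh^{(0)})-\cos(uh^{(1)})\}\,dt\ge c\tau u^2.\tag{10}
$$

If $\tau\to0$, then $h^{(0)}=-\bar p+o(1)$ and $h^{(1)}=1-\bar p+o(1)$. At each $t$, one of them has absolute value in $[c,0.6]$. Since $0.6\,\Omega<2\pi$, (10) follows.

If $\tau$ has a positive limit, we use
$$
1-\cos(a+a')\le2(1-\cos a)+2(1-\cos a').\tag{11}
$$
The difference $h^{(1)}(t)-h^{(0)}(t)=1+\int_t^\tau\{e^{\beta^\circ}(1-\bar p)+\bar p\}\,ds$ has slope between $-1/\epsilon$ and $-\epsilon$. So the left side of (10) is at least $\frac\epsilon2\int_1^{1+\epsilon\tau}(1-\cos uy)\,dy\ge cu^2$. This proves the claim.

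Next, $1-|Ee^{\mathrm iuW_i}|^2=E[1-\cos\{u(W_i-W_i')\}]$ for an independent copy $W_i'$. If $c_i=\tau$, $T_i=t\le\tau$ and $T_i'>\tau$, then Lemma B.2(b) gives $W_i-W_i'=h_i(t)+O(\sigma^{-1})$. By (11), the error reduces the lower bound in (10) by at most a constant factor and a term $C\tau u^2\sigma^{-2}$. Consequently, if $I$ contains $k$ subjects with $c_i=\tau$ from each arm, then
$$
\Big|\prod_{i\in I}Ee^{\mathrm iuW_i}\Big|\le\exp(-cks^2/n).\tag{12}
$$

Let $\chi_1(s)=\prod_iEe^{\mathrm iuW_i}$. The $W_i$ are bounded and centered, and $\sum_iEW_i^2=\sigma^2+O(\sigma)$. We use the standard estimate for a normalized independent sum with Lyapunov ratio $\mathcal L$: its characteristic function is within $16\mathcal L|s|^3e^{-s^2/3}$ of $e^{-s^2/2}$ for $|s|\le1/(4\mathcal L)$ (Petrov, 1975, Chapter V, Lemma 1). Here $\mathcal L\le C/\sigma$. Applying (12) for larger $|s|$, we obtain
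$$
|\chi_1(s)-e^{-s^2/2}|\le C\sigma^{-1}(s^2+|s|^3)e^{-cs^2},\qquad|s|\le\Omega\sigma.
$$

It remains to bound $\chi-\chi_1=E(e^{\mathrm iu\sum_iW_i}H)$, where $H=e^{\mathrm iu\Gamma}-1$. We have $E|H|\le C|u|$, which suffices for bounded $s$.

For $|s|$ above a large constant, put $f=|s|^{-3/2}$. Choose disjoint blocks $I_1,I_2$, each with $\lceil nf\rceil$ subjects from each arm who have $c_i=\tau$. Since $|s|\le C\sqrt n$, the block sizes are of order $nf$. Write
$$
H=H^{I_1}+H^{I_2}-H^{I_1\cup I_2}+\mathsf D_{I_1}\mathsf D_{I_2}H.
$$
Each of the first three terms does not involve the original variables of one block. By (12), each contributes at most $C|u|e^{-cfs^2}$. For the last term, replacing $\Gamma^{I_1\cup I_2}$ by $\Gamma^{I_1}+\Gamma^{I_2}-\Gamma$ and factoring gives
$$
|\mathsf D_{I_1}\mathsf D_{I_2}H|\le|u|\,|\mathsf D_{I_1}\mathsf D_{I_2}\Gamma|+u^2|\mathsf D_{I_1}\Gamma|\,|\mathsf D_{I_2}\Gamma|.
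$$
By Lemma B.2(a) and $|u|\le\Omega$, its expectation is at most $C|u|f$. Thus
$$
|\chi-\chi_1|\le C|u|\,(f+e^{-cfs^2})\le C\sigma^{-1}|s|^{-1/2}.\quad∎
$$

### B.5 Completion of the proofs

We use Beurling's extremal functions (Vaaler, 1985). For each $\Omega>0$ there are bounded functions
$$
\psi_-\le I_{(0,\infty)}\le I_{[0,\infty)}\le\psi_+,\qquad\int|\psi_\pm-I_{[0,\infty)}|=\pi/\Omega,
$$
whose derivatives are integrable and have Fourier transforms supported in $[-\Omega,\Omega]$.

The main term of Lemma B.3(a) is the Fourier–Stieltjes transform $\hat\Phi_n$ of
$$
\Phi_n(y)=\Phi(y)+\frac{\phi(y)}\sigma\left\{\frac{z\kappa y}2-\frac{(\gamma+3\kappa)(y^2-1)}6\right\}.
$$
Let $b'=z\sigma+O(1)$. Integration by parts and Parseval's identity give
$$
\Big|E\psi_\pm(W-b')-\int\psi_\pm(\sigma y-b')\,d\Phi_n(y)\Big|\le C\int_{|s|\le\Omega\sigma}\frac{|\chi(s)-\hat\Phi_n(s)|}{|s|}\,ds.
$$
The right side is $o(\sigma^{-1})$, by Lemma B.3 and dominated convergence. Since $\Phi_n'\to\phi$ uniformly,
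$$
\int\psi_\pm(\sigma y-b')\,d\Phi_n(y)=1-\Phi_n(b'/\sigma)\pm\frac{\pi\phi(z)}{\Omega\sigma}+o(\sigma^{-1}).
$$
Take $b'=b\pm\zeta_n$ from Lemma B.1. The terms involving $\gamma$ and $z^2\kappa$ cancel, leaving
$$
1-\Phi_n(b'/\sigma)=\alpha-\frac{\phi(z)}\sigma\left(\frac{1+\kappa}2-\omega\right)+o(\sigma^{-1}).
$$
We conclude that
$$
\limsup_{n\to\infty}\left|\frac{\sigma(\alpha-e_\omega^-)}{\phi(z)}-\left(\frac{1+\kappa}2-\omega\right)\right|\le\frac\pi\Omega.\tag{13}
$$

**Proof of Theorem 3.4.** Every subsequence has a further subsequence along which (13) holds for all $\Omega$. Let $\Omega\to\infty$. ∎

**Proof of Theorem 3.3.** If the theorem fails, there is a sequence of designs with $n\to\infty$ along which $\sqrt{1+Em}\,(\alpha-e^-)$ converges to a point of $[-\infty,0]\cup\{+\infty\}$. After passing to a subsequence, one of three cases holds.

(i) $\mu=n\tau$ is bounded. Then $Em$ is bounded, $\eta\to0$, and $P(m=0)\ge e^{-\mu/\epsilon}$. Theorem 3.2 gives $\liminf(\alpha-e^-)>0$.

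(ii) $\mu\to\infty$ and $\tau\to0$. Then $\kappa\to0$ by (4). By (13) with $\omega=0$ and $\Omega=3\pi$, all limit points of $\sigma(\alpha-e^-)/\phi(z)$ lie in $[1/6,5/6]$.

(iii) $\tau$ has a positive limit. By Theorem 3.4, (4) and Condition [2], those limit points lie in $[\epsilon/2,1-\epsilon/2]$.

In the last two cases $\sigma^2\asymp1+Em$. Each case gives a contradiction. ∎

## C Proof of Theorem 4.1

Each $q_k$ is log-concave. So $\{\beta:U_k\le q_k(\beta)\}$ is an interval, whose finite right endpoint has subprobability density $(-q_k')_+$. That endpoint equals $\sup Q$, with $Q$ nonempty, exactly when it satisfies all the other constraints. If some $q_k$ vanishes at $+\infty$, then $\sup Q$ is finite and has density proportional to $LJ$, where
$$
L\propto\prod_kq_k,\qquad J=\sum_k\{-(\log q_k)'\}_+.
$$

Take $\zeta=\mu^{-3/4}$. Let $\nu$ put mass $\delta=\mu^{-2}$ at $1$ and mass $(1-\delta)/2$ at each of $\pm\zeta$. As $n\to\infty$ with $\mu$ fixed, $(m,x_1,\ldots,x_m)$ converges in law to a Poisson$(\mu)$ number of independent draws from $\nu$.

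Fix a sequence $(x_k)$ that contains both $-\zeta$ and $\zeta$. The proportions in its risk sets converge to $\nu$. By dominated convergence, the fiducial law of $\sup Q$ converges to the one given by
$$
L(\beta)=\frac{e^{\beta\sum_kx_k}}{g(\beta)^m},\qquad J(\beta)=\sum_k\{\bar x(\beta)-x_k\}_+,
$$
where $g(\beta)=(1-\delta)\cosh(\zeta\beta)+\delta e^\beta$ and $\bar x=g'/g$.

Choose $M$ with $M^{-2}<\rho/2$. For large $\mu$, the following hold with limiting probability at least $1-\rho$: $\mu/2\le m\le2\mu$, no $x_k$ equals $1$, and $|\sum_kx_k|\le M\zeta\sqrt m$. Then each of $\pm\zeta$ occurs at least $m/3$ times. We bound the two masses on this event.

On $[-1/(\zeta\sqrt m),0]$ we have $g\le e^{1/(2m)}$ and $\bar x\ge-\zeta/2$. So $L\ge e^{-M-1/2}$ and $J\ge m\zeta/6$ there, which gives
$$
\int_{-\infty}^0LJ\,d\beta\ge e^{-M-1/2}\sqrt m/6.
$$

For $\beta\ge0$ we have $\bar x\ge0$, so $J\le m\bar x+m\zeta\le-L'/L+2m\zeta$. Also
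$$
L(\beta)\le e^{2M\mu^{-1/4}\beta}\big/\max(1,\delta e^\beta)^m,
$$
which yields $\int_0^\infty L\,d\beta\le C\log\mu$ for large $\mu$. Since $L(0)=1$,
$$
\int_0^\infty LJ\,d\beta\le1+C\mu^{1/4}\log\mu.
$$

The limiting value of $P^*(\sup Q\ge0)$ is therefore $O(\mu^{-1/4}\log\mu)$ on this event. Choose $\mu$ so large that this is less than $\alpha$ and $\zeta<\rho$. ∎
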